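# Bounded Errors with Gaussian Moments for the Fixed Design Spatial Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a bounded random field can satisfy Isserlis' formula, which expresses the mixed moments of a Gaussian field through its covariance. We prove that the formula can hold at all tuples of distinct sites if and only if the covariance is absolutely summable, and we estimate the least possible bound with optimal constants. If moreover the spectral density is bounded away from zero, each site may be repeated $d$ times, with a bound of exact order $\sqrt d$ and a stationary mixing field. We find the order of the bound for Matérn and long memory covariances, show that a flat zero of the spectral density forces Gaussianity, and derive minimax rates of specification testing under such errors.

**Résumé.** Nous montrons qu'un champ aléatoire borné peut vérifier la formule d'Isserlis en toute famille de sites distincts si et seulement si sa covariance est absolument sommable. Nous étudions la plus petite borne possible, le cas des sites répétés et les vitesses minimax de test qui en résultent.

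*AMS Subject Classification:* Primary: 60G60; secondary: 62M30, 62G10, 44A60.
*Keywords:* Isserlis' formula, bounded random field, Matérn covariance, matching polynomial, rate of testing.

## 1. Introduction

Images and maps recorded on a grid are commonly described by the model

$$Y_i=r(x_i)+\epsilon_i,\qquad i\in\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_N\},\tag{1.1}$$

where $x_i=(i_1/n_1,\dots,i_N/n_N)$ and $\epsilon$ is a centred random field with covariance $\gamma$. Two hypotheses on $\epsilon$ are convenient. Gaussian errors have explicit moments, and bounded errors obey simple inequalities under mixing. Bouka [4], extending the minimax test of [6] to spatial data, uses both. His errors are bounded and mixing, have a Matérn covariance within the cells of a partition, and satisfy

$$\mathbb E(\epsilon_i\epsilon_j\epsilon_u\epsilon_v)=\gamma_{ij}\gamma_{uv}+\gamma_{iu}\gamma_{jv}+\gamma_{iv}\gamma_{ju}\tag{1.2}$$

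at distinct sites. For the minimax lower bound they are also taken to be Gaussian, which no nondegenerate bounded field is. Identity (1.2), the first nontrivial case of Isserlis' formula [9], is not obviously in conflict with boundedness. This raises the question answered here: *how much of Isserlis' formula can a bounded field satisfy, for which covariances, and with what bound?*

For independent errors, Gauss quadrature [16] matches any finite number of moments. For finitely many correlated errors, Tchakaloff's theorem [3] does the same, but gives no bound uniform in the number of sites. Truncating a Gaussian vector of length $n$, as in [14], gives the moments only approximately, with a bound of order $\sqrt{\log n}$. The compatibility of moments with a prescribed set of values is studied in general in [5].

The closest results known to us concern point processes. Gauss–Poisson processes [12, 13] are those whose factorial cumulants of order at least three vanish. Kuna, Lebowitz and Speer [11], following Ambartzumian and Sukiasian, realize a product ansatz for all correlation functions at small density, under sufficient conditions of summability and stability. We borrow their strategy of deducing positivity from the absence of zeros of a partition function. Ours is the monomer–dimer partition function of Heilmann and Lieb [7].

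We obtain a condition that is necessary as well as sufficient, and that requires no smallness of the correlations. Put

$$\Gamma=\sup_i\sum_{j\ne i}|\gamma_{ij}|.$$

The least bound $B_1$ of a field satisfying Isserlis' formula at all tuples of distinct sites obeys $\Gamma/2\le B_1^2\le4\Gamma$, and both constants are optimal. For stationary covariances, such a bounded field thus exists exactly under short memory. We then allow repeated sites, which in particular prescribes the variance, and return to the testing problem.

Section 2 gives the definitions and Section 3 the construction. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Notation and Moment Principle

Let $\gamma$ be a covariance on a countable set $V$, and let $G$ be the centred Gaussian field with this covariance. For a finitely supported $q\in\mathbb N^V$, write $\epsilon^q=\prod_i\epsilon_i^{q_i}$. Let $1\le d<\infty$ and $d\le k\le\infty$. We call $\epsilon$ a *$(k,d)$-Isserlis field* for $\gamma$ if

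$$\mathbb E\,\epsilon^q=\mathbb E\,G^q\qquad\text{whenever }\max_iq_i\le d\ \text{ and }\ \sum_iq_i\le k.\tag{2.1}$$

Let $B_{k,d}\in[0,\infty]$ be the infimum of $\sup_i\|\epsilon_i\|_\infty$ over these fields. When $k=\infty$ we say *$d$-Isserlis* and write $B_d$. A $2$-Isserlis field has covariance $\gamma$, diagonal included, and satisfies (1.2).

Expanding products gives two rules.

- **(P1)** A sum of independent $(k,d)$-Isserlis fields is $(k,d)$-Isserlis for the sum of the covariances.
- **(P2)** If $\eta$ is $dJ$-Isserlis on $\mathbb Z^N$ and the filter $a$ has at most $J$ nonzero coefficients, then $a*\eta$ is $d$-Isserlis for the filtered covariance.

For stationary $\gamma$ on $\mathbb Z^N$, requiring strict stationarity does not change $B_{k,d}$. Indeed, the laws on $[-B,B]^{\mathbb Z^N}$ satisfying (2.1) form a compact convex set preserved by the shifts, so the Markov–Kakutani theorem applies.

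As in [4], we call $\epsilon$ *mixing with rate $\phi$* if $\phi(t)\searrow0$ and, for all finite $E_1,E_2\subset\mathbb Z^N$,

$$\alpha(E_1,E_2):=\sup|\mathbb P(F_1\cap F_2)-\mathbb P(F_1)\mathbb P(F_2)|\le\min(|E_1|,|E_2|)\,\phi(\operatorname{dist}(E_1,E_2)),$$

where $F_l$ ranges over $\sigma(\epsilon_i,\ i\in E_l)$.

In model (1.1), put $\widehat{\mathbf n}=n_1\cdots n_N$ and $n_*=\min_ln_l$. Fix $\beta,L>0$ and let $s=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^N$ whose derivatives of order at most $s$ are bounded by $L$, those of order $s$ being $(\beta-s)$-Hölder with constant $L$. For a given error law and a given $r_0$, define

$$\mathcal R_{\mathbf n}(\psi)=\inf_\Delta\Big\{\mathbb P_{r_0}(\Delta=1)+\sup_{g\in\mathcal H,\ \|g\|_2\ge\psi}\mathbb P_{r_0+g}(\Delta=0)\Big\},$$

where $\Delta$ ranges over all tests. A sequence $\psi_{\mathbf n}$ is the *minimax rate* if

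$$\lim_{A\to\infty}\limsup_{n_*\to\infty}\mathcal R_{\mathbf n}(A\psi_{\mathbf n})=0,\tag{2.2}$$

$$\lim_{A\to0}\liminf_{n_*\to\infty}\mathcal R_{\mathbf n}(A\psi_{\mathbf n})=1.\tag{2.3}$$

## 3. The Construction

Choose a set $\mathcal X$ of $d+1$ real nodes, with Lagrange polynomials $\ell_x$, $x\in\mathcal X$. For finite $S\subset V$, put

$$p_S(x)=\mathbb E\prod_{i\in S}\ell_{x_i}(G_i),\qquad x\in\mathcal X^S.\tag{3.1}$$

Since $\sum_xx^q\ell_x(z)=z^q$ for $0\le q\le d$, these signed measures are consistent, have mass one and have the moments (2.1). If they are nonnegative, Kolmogorov's theorem yields an $\mathcal X$-valued $d$-Isserlis field, strictly stationary when $G$ is. The difficulty is positivity for all $S$ at once.

For $d=1$ we use $\mathcal X=\{-B,B\}$. For general $d$ we use the zeros of $H_{d+1}$, where the Hermite polynomials are defined by $e^{xt-t^2/2}=\sum_qH_q(x)t^q/q!$. These zeros lie in $[-2\sqrt d,2\sqrt d]$. They carry a probability $\nu_d$ with positive weights that has the moments of $\mathcal N(0,1)$ up to order $2d+1$ [16].

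We will show that these nodes give positive measures when the variance is one and $\Gamma\le2^{-11}$. This threshold does not depend on $d$. A stationary covariance is then split as

$$\gamma=\sigma_0^2\gamma'+a*a,\qquad\gamma'(0)=1,\qquad\sum_{h\ne0}|\gamma'(h)|\le2^{-11},\tag{3.2}$$

where $a$ is an even filter with $J<\infty$ nonzero coefficients. Our field is

$$\epsilon=\sigma_0\zeta+a*\eta,\tag{3.3}$$

where $\zeta$ is given by (3.1) for $\gamma'$, and $\eta$ is an independent i.i.d. field with law $\nu_{dJ}$.

## 4. Assumptions and Main Results

### 4.1. Assumptions

In the following assumptions $V=\mathbb Z^N$, $N\ge1$, and $\gamma_{ij}=\gamma(i-j)$. Each theorem uses only the assumption it names.

**Assumption 1.** For some $\delta>0$, the function $\gamma-\delta\mathbf 1_{\{0\}}$ is a covariance.

**Assumption 2.** $\gamma(h)=\sigma^2\varphi(\|h\|/b)$ with $b\ge1$, where either

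- $\varphi(t)=c_\mu t^\mu K_\mu(t)$ is the Matérn correlation of order $\mu\in(0,\infty)$, in which case we set $\kappa=1$; or
- $\varphi(t)=(1+t)^{-\kappa N}$ with $0<\kappa<1$.

**Assumption 3.** $\gamma(0)>0$, and $\gamma$ has a spectral density $f$ such that $\int|P|^2/f=\infty$ for every nonzero trigonometric polynomial $P$.

**Remark 1.** For summable $\gamma$, Assumption 1 says that the spectral density has no zero. It holds for every Matérn covariance and for the squared exponential limit, whose lattice spectral densities are periodizations of positive continuous functions. The second family in Assumption 2 has long memory. Assumption 3 is the classical criterion for exact linear interpolation of finitely many missing values [15].

### 4.2. Results

We begin with distinct sites and an arbitrary covariance.

**Theorem 4.1.** *For every covariance on a countable set,*

$$\tfrac12\,\Gamma\le B_1^2\le4\,\Gamma.$$

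*In particular, a bounded $1$-Isserlis field exists if and only if $\Gamma<\infty$. Neither constant can be improved.*

Under Assumption 1, the same condition governs every multiplicity.

**Theorem 4.2.** *Under Assumption 1, the following are equivalent:*

(a) $\sum_h|\gamma(h)|<\infty$;

(b) $B_1<\infty$;

(c) *there are $c,C>0$ such that $c\sqrt d\le B_d\le C\sqrt d$ for all $d\ge2$.*

*If they hold, then for every $d$ there is a strictly stationary, mixing, finitely valued $d$-Isserlis field bounded by $C\sqrt d$. Its mixing rate is $O(t^{-\xi})$ whenever $\sum_{\|h\|\ge t}|\gamma(h)|=O(t^{-\xi})$.*

For isotropic models we can determine the joint dependence on the order, the multiplicity and the range.

**Theorem 4.3.** *Under Assumption 2, for $2\le d\le k<\infty$,*

$$B_{k,d}^2\asymp\sigma^2k\Big(1+\frac{k}{d\,b^N}\Big)^{-\kappa}.$$

*In the Matérn case, $B_d^2\asymp\sigma^2d\,b^N$. The implied constants depend only on $N$ and $\varphi$.*

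Assumption 1 cannot be dropped from Theorem 4.2, because zeros of the spectral density can make the formula characterize the Gaussian law.

**Theorem 4.4.** (i) *Under Assumption 3, every $1$-Isserlis field with variance $\gamma(0)$ and finite moments of all orders is Gaussian. In particular, $B_2=\infty$.*

(ii) *Let $N=1$ and let $\gamma\neq0$ have a $C^\infty$ spectral density $f$ on the circle. If $f$ has a zero of infinite order, Assumption 3 holds. Otherwise $B_d\asymp\sqrt d$ for $d\ge2$.*

Finally, we apply the construction to model (1.1).

**Theorem 4.5.** *Let $\gamma$ be absolutely summable and satisfy Assumption 1. Let $d\ge4$, $\beta>0$ and*

$$\psi_{\mathbf n}=\max\big(\widehat{\mathbf n}^{-2\beta/(4\beta+N)},\ n_*^{-\beta}\big).$$

(i) *Relation (2.2) holds for every $d$-Isserlis error field, with a test that depends on the error law only through $\gamma$.*

(ii) *For some bounded, strictly stationary, mixing $d$-Isserlis field, $\psi_{\mathbf n}$ is the minimax rate.*

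(iii) *For another such field, the minimax rate is $n_*^{-\beta}$.*

## 5. Concluding Remarks

Theorem 4.2 shows that boundedness, polynomial mixing of any order, a Matérn covariance and identity (1.2) are compatible. Independent copies on the cells of a partition give the blockwise covariance of [4]. Theorem 4.3 measures the cost, for fixed $d\ge2$:

- at order four, a bound of order $\sigma$ suffices for every range $b$;
- at all orders, a Matérn field needs a bound of order $\sigma b^{N/2}$;
- under long memory with fixed range, order $k$ needs a bound of order $k^{(1-\kappa)/2}$.

Theorem 4.5 (ii) supplies a minimax lower bound with errors that are really bounded. On square grids with $\beta\ge N/4$, the rate is the one stated in [4]. By part (iii), no hypotheses consisting of boundedness, mixing and Gaussian moments of fixed multiplicity can imply this lower bound for every error law when $\beta>N/4$.

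Three questions remain open. We have not characterized $B_d<\infty$ for arbitrary spectral densities with zeros. We do not know the order of $B_d$ in $b$ for the squared exponential covariance. Our extremal examples in Theorem 4.1 have finite index sets, and we do not know whether $1/2$ is optimal among stationary covariances on $\mathbb Z^N$.

## 6. Proofs of main results

### 6.1. Preliminary Lemmas

The positive constants $c,C$ may change from line to line. Our first lemma is the obstruction to boundedness.

**Lemma 6.1.** *Let $i_0,\dots,i_p$ be a list of at most $k$ sites, none occurring more than $d$ times. Then $2B_{k,d}^2\ge\sum_{l=1}^p|\gamma_{i_0i_l}|$.*

*Proof.* Let $\epsilon$ be $(k,d)$-Isserlis and let $B>\sup_i\|\epsilon_i\|_\infty$. Choose signs $s_l$ with $s_l\gamma_{i_0i_l}=|\gamma_{i_0i_l}|$, and put $F=\prod_{l=1}^p(B+s_l\epsilon_{i_l})>0$. The identity

$$\mathbb E(\epsilon_{i_0}F)=\sum_{l=1}^p|\gamma_{i_0i_l}|\ \mathbb E\frac{F}{B+s_l\epsilon_{i_l}}$$

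holds with $G$ in place of $\epsilon$, by Gaussian integration by parts. It involves only monomials covered by (2.1), so it holds for $\epsilon$. The left side is at most $B\,\mathbb EF$, and each expectation on the right is at least $\mathbb EF/(2B)$. Divide by $\mathbb EF$. □

Let $w$ be a complex symmetric matrix with zero diagonal on a finite set. For a subset $S$, let $Z(S)$ be the sum of $\prod_{\{u,v\}\in\mathfrak m}w_{uv}$ over all matchings $\mathfrak m$ in $S$, including the empty one. The next lemma rests on the recursion of [7].

**Lemma 6.2.** *Suppose that $\sum_v|w_{uv}|\le1/4$ for all $u$. Then $Z(S)\ne0$, and for $u\notin S$ the ratio $\rho(S,u)=Z(S\cup\{u\})/Z(S)$ satisfies $|\rho(S,u)-1|\le1/2$. If $S$, $T$, $\{u\}$ are disjoint and $W=(4|w_{uv}|)$, then*

$$\Big|\frac{\rho(S\cup T,u)}{\rho(S,u)}-1\Big|\le\sum_{p\ge1}(W^p\mathbf 1_T)(u).\tag{6.1}$$

*Proof.* Sorting matchings by the partner of $u$ gives

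$$\rho(S,u)=1+\sum_{v\in S}\frac{w_{uv}}{\rho(S\setminus\{v\},v)}.$$

The first two claims follow together by induction on $|S|$. Put $D(S,u)=|\rho(S\cup T,u)-\rho(S,u)|$. Subtracting the recursions and using $|\rho|\ge1/2$, we get

$$D(S,u)\le\tfrac12(W\mathbf 1_T)(u)+\sum_{v\in S}W_{uv}D(S\setminus\{v\},v).$$

By induction, $D(S,u)\le\frac12\sum_{p\ge1}(W^p\mathbf 1_T)(u)$, which gives (6.1). □

To treat repeated sites, we factor a polynomial attached to each site into linear terms, as Wagner [17] does for subgraph polynomials. The following estimate makes the result uniform in $d$.

**Lemma 6.3.** *For real $|x|\le2\sqrt d$, there are complex numbers $\theta_l(x)$ such that*

$$\sum_{q=0}^d\frac{H_q(x)}{q!}t^q=\prod_{l=1}^d(1+\theta_l(x)t),\qquad|\theta_l(x)|\le\frac{16}{\sqrt d}.$$

*Proof.* On $|t|=\sqrt d$ we have $|e^{xt-t^2/2}|\le e^{5d/2}$. By Cauchy's inequalities, for $|t|\le\sqrt d/16$ the polynomial differs from $e^{xt-t^2/2}$ by at most $e^{5d/2}16^{-d}/15$. On this disc $|e^{xt-t^2/2}|\ge e^{-d/4}$. Since $e^{11/4}<16$, the polynomial has no zero there. □

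**Proposition 6.1.** *Let $\gamma'$ be a stationary correlation with $\sum_{h\ne0}|\gamma'(h)|\le2^{-11}$. With the Hermite nodes, (3.1) defines a random field $\zeta$. For $\operatorname{dist}(E_1,E_2)\ge t>0$ it satisfies*

$$\alpha(E_1,E_2)\le2d\min(|E_1|,|E_2|)\,\tau(t),\qquad\tau(t)=2^{11}\sum_{p\ge1}p\,2^{-p}\sum_{\|h\|\ge t/p}|\gamma'(h)|.$$

*Proof.* Exactness of $\nu_d$ gives the Hermite coefficients of $\ell_x$. With Lemma 6.3 and $[d]=\{1,\dots,d\}$, we obtain

$$\ell_x(z)=\nu_d(x)\sum_{q=0}^d\frac{H_q(x)}{q!}H_q(z)=\nu_d(x)\sum_{I\subset[d]}H_{|I|}(z)\prod_{l\in I}\theta_l(x).$$

By the diagram formula [10, Chapter 3], $\mathbb E\prod_iH_{q_i}(G_i)$ is computed by attaching $q_i$ legs to site $i$ and summing products of covariances over all pairings in which paired legs belong to different sites. Therefore

$$p_S(x)=Z(S\times[d])\prod_{i\in S}\nu_d(x_i),\qquad w_{(i,l),(j,l')}=\mathbf 1_{i\ne j}\,\gamma'(i-j)\,\theta_l(x_i)\theta_{l'}(x_j).$$

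The row sums of $|w|$ are at most $d\cdot2^{-11}\cdot256/d=1/8$, so $p_S(x)\ne0$ by Lemma 6.2. The same is true for the correlations $\lambda\gamma'+(1-\lambda)\mathbf 1_{\{0\}}$, $0\le\lambda\le1$. The number $p_S(x)$ is real, continuous in $\lambda$ and positive at $\lambda=0$. Hence it is positive.

For mixing, assume $|E_1|\le|E_2|$ and take $T=E_2\times[d]$. The function $\Theta=2^{10}|\gamma'|\mathbf 1_{h\ne0}$ has sum at most $1/2$. A path of $p$ steps covering distance $t$ has a step of length at least $t/p$. Thus, for $u\in E_1\times[d]$,

$$\sum_{p\ge1}(W^p\mathbf 1_T)(u)\le\sum_{p\ge1}\sum_{\|h\|\ge t}\Theta^{*p}(h)\le\tau(t).$$

Adding the points of $E_1\times[d]$ one at a time writes $p_{E_1\cup E_2}/(p_{E_1}p_{E_2})$ as a product of $d|E_1|$ ratios of the kind in (6.1). It therefore differs from $1$ by at most $e^y-1$, where $y=d|E_1|\tau(t)$. Finally, $\alpha\le\min(1,e^y-1)\le2y$. □

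The next two lemmas serve for Theorem 4.3.

**Lemma 6.4.** *Let $X$ be a centred Gaussian vector in $\mathbb R^n$ with variances at most $v^2$. For $1\le k<\infty$, some random vector with the same moments up to total degree $k$ has all coordinates bounded by $R=\mathbb E\|X\|_\infty+4v\sqrt k$.*

*Proof.* Let $K=[-R,R]^n$. Gaussian concentration [1, Chapter 2] gives $\mathbb P(X\notin K)\le e^{-8k}$. For a polynomial $P$ of degree at most $k$, hypercontractivity [10, Chapter 5] gives $\|P(X)\|_4\le3^{k/2}\|P(X)\|_2$. By Hölder's inequality, $\|P(X)\|_2\le3^k\|P(X)\|_1$. Hence

$$\mathbb E\big(|P(X)|\mathbf 1_{X\notin K}\big)\le3^ke^{-4k}\,\mathbb E|P(X)|\le\tfrac12\mathbb E|P(X)|.$$

So $P\ge0$ on $K$ implies $\mathbb EP(X)\ge0$. By the separation theorem, the moment vector of $X$ belongs to the compact convex hull of $\{(x^q)_{|q|\le k}:x\in K\}$. □

**Lemma 6.5.** *Let $\varphi$ be as in Assumption 2. Put $\varrho=N+1$ in the Matérn case and $\varrho=\kappa N$ otherwise. There are a probability $\pi$ and real functions $F_\lambda$ of unit $L^2(\mathbb R^N)$ norm, supported in $\{\|x\|\le R_\lambda\}$, such that*

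$$\varphi(\|x-y\|)=\iint F_\lambda(x-z)F_\lambda(y-z)\,dz\,\pi(d\lambda),\qquad\pi(R_\lambda>R)\le CR^{-\varrho}.$$

*Proof.* We use the wave equation method of [2]. Let $\Psi\ne0$ be real and even, with $\widehat\Psi$ smooth and supported in $[-1,1]$. By scaling, the Matérn spectral density is proportional to

$$(1+\|\omega\|^2)^{-\mu-N/2}=c\int_0^\infty\Psi\big(t\sqrt{1+\|\omega\|^2}\big)^2\,t^{2\mu+N-1}\,dt.$$

The inverse Fourier transform of $\Psi(t\sqrt{1+\|\omega\|^2})$ is supported in the ball of radius $t$, because the Klein–Gordon equation has propagation speed one. Normalizing it gives $F_t$ and a measure $\pi(dt)$ of mass $\varphi(0)=1$. Since $\Psi$ decreases rapidly, $\pi$ has moments of all orders.

For the second family, $(1+t)^{-\varrho}=\mathbb Ee^{-Ut}$, where $U$ has the gamma law of shape $\varrho$. Take the representation for $\mu=1/2$, with its index $T$ independent of $U$, and use the functions $U^{N/2}F_T(U\,\cdot)$. Their radius satisfies $\mathbb P(T/U>R)\le C\,\mathbb E(T/R)^\varrho$. □

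The last two lemmas are standard in kind (compare [8]) and serve for Theorem 4.5. Let $\mathcal Q_m$ be the partition of $(0,1]^N$ into $m^N$ equal half-open cubes.

**Lemma 6.6.** *For $m$ large, $g\in\mathcal H$ and arbitrary points $y_Q\in Q$,*

$$\|g\|_2^2\le Cm^{-N}\sum_{Q\in\mathcal Q_m}g(y_Q)^2+Cm^{-2\beta}.$$

*Proof.* Let $K=4Ns^2+1$, and let $D$ be a cube made of $K^N$ cells. On $D$, the function $g$ is within $Cm^{-\beta}$ of a polynomial $P$ of degree at most $s$. By Markov's inequality for polynomials, the oscillation of $P$ on a cell is at most $(2Ns^2/K)\sup_D|P|\le\frac12\sup_D|P|$. Hence $\sup_D|g|\le2\max_{Q\subset D}|g(y_Q)|+Cm^{-\beta}$. Square, integrate, and sum over a cover by such cubes in which each cell is used at most $2^N$ times. □

**Lemma 6.7.** *Let $\chi\ge0$ be smooth and compactly supported, with $\int\chi^4=1$. Let $P_\theta$ have density $\prod_{i\le n}\chi^4(y_i-\theta_i)$. The Hellinger distance between $P_0$ and $(P_\theta+P_{-\theta})/2$ is at most $C\|\theta\|^2$, where $C$ depends only on $\chi$.*

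*Proof.* Put $v_t=\prod_i\chi(y_i-t\theta_i)$ and $u_t=v_t^2$. Pointwise,

$$0\le\Big(\frac{u_1^2+u_{-1}^2}2\Big)^{1/2}-\frac{u_1+u_{-1}}2\le\frac{(v_1-v_{-1})^2}2.$$

By Taylor's formula in $t$ and translation invariance, the distance is at most $2\|\dot v_0\|_4^2+\frac12\|\ddot u_0\|_2$. Both $\|\dot v_0\|_4^4$ and $\|\ddot u_0\|_2^2$ have the form $\mathbb E(\sum_i\theta_iX_i)^4\le C\|\theta\|^4$, with $X_i$ centred, i.i.d. and in $L^4$. For the first, $X_i$ is $\chi'/\chi$ under the density $\chi^4$. For the second, by Plancherel's theorem, $X_i$ has density proportional to $|\widehat{\chi^2}|^2$. □

### 6.2. Proof of Theorem 4.1

The lower bound follows from Lemma 6.1. For the upper bound we may assume $0<\Gamma<\infty$, since $\epsilon=0$ works when $\Gamma=0$. Take the nodes $\pm B$ with $B^2=4\Gamma$. For signs $s_i$, Isserlis' formula gives

$$p_S(Bs)=2^{-|S|}\,\mathbb E\prod_{i\in S}(1+s_iG_i/B)=2^{-|S|}Z(S),\qquad w_{ij}=s_is_j\gamma_{ij}/B^2\quad(i\ne j).$$

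The ratios in Lemma 6.2 are now real, hence at least $1/2$. So $p_S>0$.

*Optimality of $4$.* On $n$ sites take $\gamma_{ii}=n$ and $\gamma_{ij}=-1$ for $i\ne j$, so that $\Gamma=n-1$. Counting matchings shows that a $1$-Isserlis field satisfies $\mathbb E\prod_i(B+\epsilon_i)=H_n(B)$. This must be positive for all $B>B_1$. Thus $B_1$ is at least the largest zero of $H_n$, which is $(2+o(1))\sqrt n$ [16].

*Optimality of $1/2$.* On $n$ sites take $\gamma\equiv1$, so that $\Gamma=n-1$, and let $B^2=(n+2)/2$. Each $p_V(Bs)$ is a positive multiple of

$$\int P(x)e^{-B^2x^2/2}\,dx,\qquad P(x)=(1+x)^j(1-x)^{n-j},$$

for some $j$. For $0<|y|<1$ we have $P(y)>0$ and $|P(1/y)|=|y|^{-n}P(y)$. Therefore

$$\int_{|x|>1}|P(x)|e^{-B^2x^2/2}dx=\int_{-1}^1P(y)|y|^{-n-2}e^{-B^2/(2y^2)}dy\le\int_{-1}^1P(y)e^{-B^2y^2/2}dy.$$

The last step is $(n+2)u\le B^2\sinh2u$, with $|y|=e^{-u}$. So $p_V\ge0$ and $B_1^2\le(n+2)/2$. □

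### 6.3. Proof of Theorem 4.2

Clearly (c) implies (b), and (b) implies (a) by Theorem 4.1. Lemma 6.1, with one site repeated $d$ times, gives

$$B_d^2\ge(d-1)\gamma(0)/2.\tag{6.2}$$

It remains to construct the field under (a).

The function $f(\omega)=\sum_h\gamma(h)e^{\mathrm ih\cdot\omega}$ is at least $\delta$. By the Wiener–Lévy theorem, $\sqrt{f-\delta/2}$ has absolutely summable Fourier coefficients $\tilde a$, which are real and even. Let $a$ be their restriction to a ball of radius $R$ so large that $\|\tilde a*\tilde a-a*a\|_1\le2^{-13}\delta$. Then

$$\gamma-a*a=\tfrac\delta2\mathbf 1_{\{0\}}+\tilde a*\tilde a-a*a$$

has a value $\sigma_0^2\ge\delta/4$ at the origin. This gives (3.2), and $\gamma'$ is a correlation by diagonal dominance. None of these choices depends on $d$.

By Proposition 6.1, (P1) and (P2), the field (3.3) is $d$-Isserlis. It is strictly stationary and finitely valued, and

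$$|\epsilon_i|\le2(\sigma_0+\|a\|_1\sqrt J)\sqrt d.$$

If $\operatorname{dist}(E_1,E_2)>2R$, the restrictions of $a*\eta$ to $E_1$ and $E_2$ are independent. Conditioning on them shows that $\alpha(E_1,E_2)$ is at most the corresponding coefficient of $\zeta$. So we may take $\phi(t)=2d\tau(t)+\mathbf 1_{t\le2R}$, which decreases to zero by dominated convergence.

Outside a finite set, $\gamma'=\gamma/\sigma_0^2$. The tail hypothesis therefore gives $\tau(t)\le Ct^{-\xi}\sum_pp^{1+\xi}2^{-p}$. □

### 6.4. Proof of Theorem 4.3

We may assume $\sigma=1$.

*Lower bound.* For $d\le k'\le k$, there is a list of $k'$ sites, each used at most $d$ times, with diameter at most $C(k'/d)^{1/N}$. Since $\varphi$ is positive and decreasing, Lemma 6.1 gives

$$2B_{k,d}^2\ge(k'-1)\,\varphi\big(C(k'/d)^{1/N}/b\big).$$

Take $k'=\min(k,\lfloor db^N\rfloor)$ in the Matérn case, where $k=\infty$ is allowed, and $k'=k$ otherwise.

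*Upper bound.* Use Lemma 6.5, and let $\mathcal W$ be Gaussian white noise with intensity $\pi(d\lambda)\,dz$. Put $\Lambda_0=\{R_\lambda\le1\}$ and $\Lambda_l=\{2^{l-1}<R_\lambda\le2^l\}$ for $l\ge1$. For each dyadic cube $Q$ of side $2^l$, define

$$X_{l,Q}(x)=\int_{\Lambda_l\times Q}F_\lambda(x-z)\,d\mathcal W.$$

These fields are independent, and $G_i=\sum_{l,Q}X_{l,Q}(i/b)$ has covariance $\gamma$. The field $X_{l,Q}$ vanishes outside the concentric cube $3Q$, which contains at most $(2^{l+2}b)^N$ points $i/b$. Moreover,

$$\operatorname{Var}X_{l,Q}(x)\le C2^{-l\varrho},\qquad\mathbb E|X_{l,Q}(x)-X_{l,Q}(y)|^2\le2\big(1-\varphi(\|x-y\|)\big)\le C\|x-y\|^c.$$

Thus, for $u<1$, the cube $3Q$ is covered by $(C2^lu^{-2/c})^N$ balls of radius $u$ in the canonical metric, and its diameter in that metric is at most $C2^{-l\varrho/2}$. Dudley's entropy bound [1, Chapter 1] gives

$$\mathbb E\max_i|X_{l,Q}(i/b)|\le C2^{-l\varrho/2}\sqrt{l+1}.$$

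Replace the vectors $(X_{l,Q}(i/b))_{i/b\in3Q}$, independently, by those of Lemma 6.4 with degree

$$k_l=\min\big(k,\lceil d(2^{l+2}b)^N\rceil\big),$$

and extend them by zero. Each replacement is $(k,d)$-Isserlis for the covariance of the field it replaces. A point lies in at most $4^N$ cubes $3Q$ of each level, so the sum of the replacements is bounded by

$$C\sum_{l\ge0}2^{-l\varrho/2}\big(\sqrt{l+1}+\sqrt{k_l}\big).$$

For $\varrho=N+1$ this is at most $C\min(k,db^N)^{1/2}$, also when $k=\infty$. For $\varrho=\kappa N<N$, splitting the sum at $2^{lN}=k/(db^N)$ bounds it by $C\sqrt k\,(1+k/(db^N))^{-\kappa/2}$.

The series of replacements converges uniformly, and the Gaussian series converges in every $L^p$. So (P1) passes to the limit. □

### 6.5. Proof of Theorem 4.4

(i) Let $S$ be finite. If $u\in L^2(f)$ is orthogonal to all $e^{\mathrm ij\cdot\omega}$ with $j\notin S$, then $uf$ is a trigonometric polynomial $P$. If $P\ne0$, then $f>0$ almost everywhere and $\int|P|^2/f=\int|u|^2f<\infty$, a contradiction. These exponentials therefore span a dense subspace of $L^2(f)$.

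Consequently each $G_i$ is an $L^2$ limit of finite real combinations $\sum_{j\notin S}c_jG_j$. The same combinations of the $\epsilon_j$ converge to $\epsilon_i$, because the two fields have the same covariance.

We prove $\mathbb E\epsilon^q=\mathbb EG^q$ by induction on the excess $\sum_j(q_j-1)_+$. Excess zero is the hypothesis. If $q_i\ge2$, write $\epsilon^q=\epsilon_i\epsilon^{q'}$ and let $S$ be the support of $q$. For $j\notin S$, the monomial $\epsilon_j\epsilon^{q'}$ has smaller excess. By the Cauchy–Schwarz inequality,

$$\mathbb E\epsilon^q=\lim\sum_{j\notin S}c_j\,\mathbb E(\epsilon_j\epsilon^{q'})=\lim\sum_{j\notin S}c_j\,\mathbb E(G_jG^{q'})=\mathbb EG^q.$$

Gaussian laws are determined by their moments, so $\epsilon$ has the law of $G$.

(ii) A nonzero trigonometric polynomial vanishes only to finite order, so a zero of $f$ of infinite order gives Assumption 3. Otherwise $f$ has finitely many zeros, of even orders and symmetric about the origin. Then $f(\omega)=|P(e^{\mathrm i\omega})|^2f_1(\omega)$, where $P$ is a real polynomial and $f_1$ is smooth, even and positive. Apply Theorem 4.2 to $f_1$ with multiplicity $d(1+\deg P)$, and then (P2). This gives $B_d\le C\sqrt d$, and (6.2) gives the lower bound. □

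### 6.6. Proof of Theorem 4.5

Subtracting $r_0$, we may assume $r_0=0$. Write $\psi=\psi_{\mathbf n}$ and $m=\lfloor\psi^{-1/\beta}\rfloor\le n_*$. Each cell of $\mathcal Q_m$ contains between $2^{-N}\widehat{\mathbf n}/m^N$ and $2^N\widehat{\mathbf n}/m^N$ design points. A bar with subscript $Q$ denotes the average over these points.

(i) Put

$$T=m^{-N}\sum_Q\big(\bar Y_Q^2-\operatorname{Var}\bar G_Q\big),\qquad D=m^{-N}\sum_Q\bar g_Q^2.$$

Since $d\ge4$, the first two moments of $T$ are those of the Gaussian model. The covariance matrix of $(\bar G_Q)$ has norm at most $Cm^N/\widehat{\mathbf n}$. Hence

$$\mathbb E_gT=D,\qquad\operatorname{Var}_gT\le C\Big(\frac{m^N}{\widehat{\mathbf n}^2}+\frac D{\widehat{\mathbf n}}\Big)\le C(\psi^4+D\psi^2).$$

By continuity, $\bar g_Q$ is a value of $g$ in $Q$. If $\|g\|_2\ge A\psi$, Lemma 6.6 gives $D\ge(cA^2-C)\psi^2\ge2A\psi^2$ for large $A$. By Chebyshev's inequality, both errors of the test $\mathbf 1_{\{T>A\psi^2\}}$ are at most $C/A$.

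(ii) Let $U$ have a density $\chi^4$ as in Lemma 6.7. Consider the linear equations for weights $p_x$ on the $d+1$ Hermite nodes:

$$\sum_xp_x\,\mathbb E(x+\lambda U)^q=\int x^q\,d\nu_d,\qquad0\le q\le d.$$

At $\lambda=0$ this is an invertible Vandermonde system with a positive solution. So it has a positive solution for some $\lambda>0$. Let $U'$ have these weights and be independent of $U$.

Take the field of Theorem 4.2 for $\gamma-\frac\delta2\mathbf 1_{\{0\}}$, and add independent copies of $\sqrt{\delta/2}\,(U'+\lambda U)$ at the sites. The result is bounded, strictly stationary and $d$-Isserlis for $\gamma$, and it keeps the mixing rate. Adding independent noise cannot make testing easier. It is therefore enough to prove (2.3) for the i.i.d. errors $\lambda\sqrt{\delta/2}\,U_i$, to which Lemma 6.7 applies after rescaling.

Choose $l$ with $n_l=n_*$. For small $c$, the function

$$y\mapsto c\,n_*^{-\beta}\sin(\pi n_*y_l)\tag{6.3}$$

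belongs to $\mathcal H$ and vanishes on the design. This settles the case $\psi=n_*^{-\beta}$.

Otherwise, fix a smooth $u$ with compact support in $(0,1)^N$ and $\|u\|_2=1$. Let $z_Q$ be the lower corner of $Q$, and let $s_Q$ be independent uniform signs. For small $A$, the function

$$g=A\psi\sum_Qs_Q\,u\big(m(\cdot-z_Q)\big)$$

belongs to $\mathcal H$ and has norm $A\psi$. Its values at the design points of one cell form a vector with squared norm at most $CA^2\psi^2\widehat{\mathbf n}/m^N$. Both the null law and the mixture are products over the cells. By Lemma 6.7, their squared Hellinger distance is at most $CA^4\psi^4\widehat{\mathbf n}^2/m^N\le CA^4$. Hence $\mathcal R_{\mathbf n}(A\psi)\ge1-CA^2$.

(iii) Take the field of Theorem 4.2, with finite value set $\mathcal V$. The lower bound follows from (6.3). Let $\delta_0$ be the least distance between distinct points of $\mathcal V-\mathcal V$. Reject when some $Y_i\notin\mathcal V$, or when the overall mean satisfies $|\bar Y|>\delta_0/2$. The first-type error is $O(1/\widehat{\mathbf n})$.

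Under $g\in\mathcal H$, acceptance is possible only if every $g(x_i)$ lies in $\mathcal V-\mathcal V$. For large $n_*$, values at neighbouring design points differ by less than $\delta_0$. So $g$ must equal a constant $g_0\in\mathcal V-\mathcal V$ on the design. If $\|g\|_2\ge An_*^{-\beta}$ with $A$ large, Lemma 6.6 with $m=n_*$ excludes $g_0=0$. Acceptance then requires $|\bar\epsilon|\ge\delta_0/2$, which has probability $O(1/\widehat{\mathbf n})$. □
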